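# How Many Colors Must Be Clustered? Fair Correlation Clustering and Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair correlation clustering, the edges of a complete graph are labeled positive or negative and the vertices are colored. The task is to minimize disagreements while every cluster reproduces the global distribution of colors. The algorithm of Ahmadi, Galhotra, Saha and Schwartz clusters a single color and attaches the others by matchings, at a loss that grows with the number of colors. We ask how many colors must be clustered before the rest can be attached almost for free.

Suppose there are $k$ colors with $r$ vertices each, and let $n=kr$. We show that $r\cdot\mathrm{poly}(\varepsilon^{-1}\log n)$ colors suffice for a loss of $1+\varepsilon$. Every approximation algorithm for that many colors therefore transfers to any number of colors with essentially the same ratio.

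We also show that the exponent of $r$ is optimal, even though polylogarithmically many colors of a global optimum are enough to rebuild a near-optimal clustering. The obstruction comes from locally decodable codes. For constant $\varepsilon$ the number of colors needed is super-polylogarithmic, and an upper bound of $n^{o(1)}$ would imply that binary linear constant-query locally decodable codes have superpolynomial length.

## 1 Introduction

When a clustering guides decisions about people, it is natural to require that each cluster reflect the composition of the population. Chierichetti, Kumar, Lattanzi and Vassilvitskii [9] formalized this requirement for metric clustering. Ahmadi, Galhotra, Saha and Schwartz [1] and Ahmadian, Epasto, Kumar and Mahdian [2] brought it to correlation clustering [4]. Here the cost of a clustering is the number of negative edges inside clusters plus the number of positive edges between clusters.

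The algorithm of [1] lets one group decide. It solves correlation clustering on the vertices of one color, and then distributes every other color over the resulting clusters by a minimum-cost matching. For $k$ colors of equal size this gives an $O(k^2)$-approximation. A note in the appendix of [1] observes that choosing the deciding color well reduces one term of this bound from $k^2$ to $k$.

In this paper we let several groups decide. We choose a set $T$ of colors, solve the fair problem on the subgraph they induce, and attach the remaining colors. How large must $T$ be for the result to be within $1+\varepsilon$ of optimal?

One might expect a very small answer. In a fair clustering every color is an exactly proportional sample of every cluster, and dense constraint satisfaction problems can be approximated additively from $\mathrm{poly}(1/\varepsilon)$ sampled variables [3]. We show that, among bounds polynomial in $1/\varepsilon$, the answer is essentially the number of *vertices in one color*. In the worst case this is about $\sqrt n$.

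### 1.1 Contributions & Roadmap

Throughout, $G$ has $k$ colors with $r$ vertices each, and $n=kr$. We write $G[T]$ for the instance induced by a set $T$ of colors, and $OPT(\cdot)$ for the minimum cost of a fair clustering. A clustering of $G$ *extends* a clustering of $G[T]$ if it restricts to it. Our upper bound is proved in Section 5.1.

**Theorem 1.** *For every $\varepsilon\in(0,1)$, there is an expected polynomial-time algorithm that selects a set $T$ of $O(\varepsilon^{-12}\,r\log^2 n)$ colors for which the following holds with probability at least $9/10$. Given any fair clustering $\hat Y$ of $G[T]$, the algorithm extends it, by minimum-cost matchings, to a fair clustering of $G$ of cost at most*
$$(1+\varepsilon)\Big(OPT(G)+\frac{k^2}{|T|^2}\big(\mathrm{cost}(\hat Y)-OPT(G[T])\big)\Big).$$

In particular, every optimum of $G[T]$ extends to a $(1+\varepsilon)$-approximation. Since also $|T|\le k$, we always have $|T|=O(\varepsilon^{-6}\sqrt n\log n)$.

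Section 4 first treats a warm-up case, in which the clustering of $G[T]$ is inherited from a global optimum. Far fewer colors are then enough.

**Theorem 2.** *Fix an optimal fair clustering $Z$ of $G$, with its clusters numbered. Without knowing $Z$, one can select a set $T$ of $O(\varepsilon^{-12}\log^2 n)$ colors and, given the restriction of $Z$ to $T$, extend it in expected polynomial time to a fair clustering that costs at most $(1+\varepsilon)OPT(G)$ with probability at least $9/10$.*

In Section 5.2 we turn Theorem 1 into an approximation-preserving reduction.

**Theorem 3.** *Suppose we have an $\alpha$-approximation algorithm for instances with $O(\varepsilon^{-12}r\log^2 n)$ colors of size $r$. Then $O(1/\varepsilon)$ calls to it and expected polynomial additional time give, with probability at least $9/10$, a fair clustering of $G$ of cost at most $(1+\varepsilon)\alpha\cdot OPT(G)$.*

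The factor $r$ that separates Theorems 1 and 2 is unavoidable. Call a map $\mathrm{Enc}:\{0,1\}^m\to\{0,1\}^{N_0}$ an *$(m,N_0,\eta)$-parity code* if, for each $p\in[m]$, there are at least $\eta N_0$ pairwise disjoint *recovery sets* $S\subseteq[N_0]$ with $\bigoplus_{j\in S}\mathrm{Enc}(z)_j=z_p$ for all $z$. Binary linear locally decodable codes with constant parameters are parity codes with constant $\eta$ [14, 17]. In Section 5.3 we prove the following.

**Theorem 4.** *There is a constant $c>0$ such that every $(m,N_0,\eta)$-parity code yields an instance $G$ with $k=2m\le r$ and $r=\Theta(N_0/\eta^3)$ that has the following property. For every nonempty set $T$ of at most $c\eta k$ colors and every optimal fair clustering $\hat Y$ of $G[T]$, every fair extension of $\hat Y$ costs at least $(1+c\eta^2)OPT(G)$.*

This bound is unconditional. It holds however the colors are chosen and however the extension is computed. In Section 5.4 we substitute known codes. Say that $G$ *defeats $t$ colors with loss $\varepsilon$* if, whenever $1\le|T|\le t$, every fair extension of every optimum of $G[T]$ costs at least $(1+\varepsilon)OPT(G)$.

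**Theorem 5.** *Each of the following holds for infinitely many $r$, on instances with $k\le r$ and $OPT(G)>0$.*

1. *For each fixed integer $a\ge3$, some instance defeats $r^{1-2/a}$ colors with loss $(\log r)^{-2a}$.*
2. *For an absolute constant $\varepsilon_0>0$, some instance defeats $(\log r)^{\Omega(\log\log r/\log\log\log r)}$ colors with loss $\varepsilon_0$.*

By part 1, the bound of Theorem 1 cannot be replaced by $r^{1-\delta}\mathrm{poly}(\varepsilon^{-1}\log n)$ or by $n^{1/2-\delta}\mathrm{poly}(1/\varepsilon)$ for any $\delta>0$. By Theorem 4, a bound of $n^{o(1)}$ for every fixed $\varepsilon$ would rule out binary linear constant-query locally decodable codes of polynomial length. To our knowledge, that is open even for three queries.

## 2 Related Work

For two colors of equal size, Friggstad and Mousavi [11] gave a $6.18$-approximation. For $k$ equal colors, the best ratio we know of in the literature is $O(k^{1.6}\log^{2.81}k)$, due to Chakraborty, Chatterjee, Das and Nguyen [8]. Blaha et al. [5] studied structural parameterizations. For center-based objectives, Böhm, Fazzone, Leonardi and Schwiegelshohn [6] showed that clustering the best single color and matching the others to it turns a ratio $\alpha$ into $\alpha+2$. Like them, we compare colors through pairwise matchings. We know of no earlier reduction in the number of colors for fair correlation clustering that loses only $1+\varepsilon$, and of no earlier lower bound on the number of colors needed. Sampling whole point sets has been studied for Wasserstein barycenters [15].

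Our extension procedure works in rounds with a fresh small sample in each round. This idea is due to Goldreich, Goldwasser and Ron [13]; see also [3, 19]. Those results have additive error $\varepsilon n^2$, which can be far larger than $OPT$ here. Giotis and Guruswami [12] and Karpinski and Schudy [16] obtained relative error for a fixed number of clusters without fairness. The second inequality in (1) below plays the role of the rigidity condition of [16].

Briët, Dvir and Gopi [7] showed that locally decodable codes are equivalent to distributions over smooth functions whose sample means converge slowly. Our lower bound takes from them the idea that a codeword can be fitted to whichever decoders were sampled. Our contribution is to realize the decoders as colors of an unweighted clustering instance, with only polynomial loss in $\eta$, so that every small set of colors makes a mistake that no extension can repair.

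## 3 Preliminaries

Let $V_1,\dots,V_k$ be the color classes, and let $N[u]$ consist of $u$ and its positive neighbors. A clustering is *fair* if each cluster has equally many vertices of all colors. There are then at most $r$ clusters, which we number by $[r]$, allowing empty ones. The *profile* $h$ records the number $h_C$ of vertices of each color in cluster $C$.

A *placement* of color $i$ with profile $h$ is a map $a:V_i\to[r]$ with $|a^{-1}(C)|=h_C$ for all $C$. A fair clustering is a tuple $Y=(Y_i)$ of placements with a common profile. Placements that are compared with each other below always have the same profile.

For placements $a,b$ of colors $i,j$, possibly with $i=j$, let
$$f(a,b)=\big|\{(u,v)\in V_i\times V_j:\ \mathbf 1[v\in N[u]]\ne\mathbf 1[a(u)=b(v)]\}\big|.$$
Then $f$ is symmetric and $2\,\mathrm{cost}(Y)=\sum_{i,j}f(Y_i,Y_j)$. For placements $a,a'$ of one color, let
$$\rho(a,a')=\sum_{u:\,a(u)\neq a'(u)}(h_{a(u)}+h_{a'(u)}).$$
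For every $b$, this is exactly the number of pairs $(u,v)$ with $\mathbf 1[a(u)=b(v)]\neq\mathbf 1[a'(u)=b(v)]$. Hence
$$|f(a,b)-f(a',b)|\le\rho(a,a')\le f(a,b)+f(a',b).\tag{1}$$
Counting by $u$ also gives
$$f(a,b)=\sum_{u\in V_i}|N[u]\cap V_j|+\sum_C h_C^2-2\sum_{u\in V_i}\big|N[u]\cap b^{-1}(a(u))\big|.\tag{2}$$

The *best response* of color $i$ to a list $\sigma$ of placements is the placement $a$ of color $i$ that minimizes $\sum_{b\in\sigma}f(a,b)$, with ties broken by a fixed rule. By (2), it is a minimum-cost matching of $V_i$ to the clusters in which $C$ receives $h_C$ vertices.

For the analysis, fix an optimum $Z$ of $G$ and put
$$e_{ij}=f(Z_i,Z_j),\qquad e_i=\sum_j e_{ij},\qquad \bar e=\frac1{k^2}\sum_{i,j}e_{ij}=\frac{2\,OPT(G)}{k^2}.$$
Define $d(a,b)$ like $f(a,b)$, but with $N[u]$ replaced by the $Z$-cluster of $u$. Then (1) also holds for $d$. The *regret* $g(a,b)=f(a,b)-e_{ij}$ satisfies
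$$|g(a,b)|\le d(a,b)\le g(a,b)+2e_{ij},\tag{3}$$
by the triangle inequality for Hamming distance. For a set $S$ of colors, $g_S(Y)$ and $d_S(Y)$ denote the averages of $g(Y_i,Y_j)$ and $d(Y_i,Y_j)$ over $(i,j)\in S\times S$.

**Lemma 1.** *(i) $d(a,b)\le d(a,o)+d(o,b)$ for all placements $a,b,o$.*

*(ii) For every placement $o$ and color $i$, there is a placement $o^{(i)}$ of color $i$ with $d(o^{(i)},b)=d(o,b)$ for all $b$.*

*Proof.* The pairs counted by $d(a,b)$ are of two kinds. The number with $a(u)=b(v)$ that $Z$ separates is $\sum_C h_C^2\Pr[Z(u)\ne Z(v)]$, where $u\in a^{-1}(C)$ and $v\in b^{-1}(C)$ are independent and uniform. Drawing a third vertex from $o^{-1}(C)$ shows that each term satisfies the triangle inequality. Since $Z$ is fair, the same argument with the two clusterings exchanged handles the pairs of the other kind. This proves (i).

For (ii), compose $o$ with a bijection from $V_i$ to the color of $o$ that preserves $Z$-clusters. ∎

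Apply (i) with $a=b=Y_i$ and $o=Y_j$, and average over $i,j\in S$. This shows that monochromatic pairs carry little of the distance:
$$\frac1{|S|^2}\sum_{i\in S}d(Y_i,Y_i)\le\frac{2\,d_S(Y)}{|S|}.\tag{4}$$

## 4 Warmup: Extending Part of a Global Optimum

We assume $\varepsilon\le1/4$ and prove Theorems 1–3 with $O(\varepsilon)$ in place of $\varepsilon$. All hidden constants are absolute, so rescaling gives the stated bounds. Let
$$L=\lceil\varepsilon^{-2}\rceil,\qquad s=\lceil 2L^2\ln(2n)\rceil.$$
All three theorems use Algorithm 1, with a sample size $t$ specified later. If $k\le Lt$, we take $T$ to be all colors and there is nothing to prove. So assume $k>Lt$.

---

**Algorithm 1: Select and extend**

1. For all colors $i,l$, compute $w_{il}=\min_\pi\sum_{u\in V_i}|N[u]\,\triangle\,N[\pi(u)]|$ over bijections $\pi:V_i\to V_l$. Set aside the $\lfloor\varepsilon k\rfloor$ colors with the largest $\sum_l w_{il}$. Call the remaining set $R$, and split it evenly into $R_1,\dots,R_L$.
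2. Select a uniformly random $T\subseteq R$ of size $t$. Receive a fair clustering $\hat Y$ of $G[T]$, with profile $h$. Set $X\leftarrow\hat Y$.
3. For $\ell=1,\dots,L$:
   - Draw $j_1,\dots,j_s$ independently and uniformly from $T$, and let $\sigma_\ell=(X_{j_1},\dots,X_{j_s})$. Redraw until, for all vertices $u$ and clusters $C$,
   $$\Big|\frac1s\sum_{b\in\sigma_\ell}|N[u]\cap b^{-1}(C)|-\frac1t\sum_{j\in T}|N[u]\cap X_j^{-1}(C)|\Big|\le \frac{h_C}{L}.$$
   - For each $i\in R_\ell$, let $Y_i$ be the best response to $\sigma_\ell$.
   - For each $i\in R_\ell\cap T$, set $X_i\leftarrow Y_i$.
4. For each $i\notin R$, let $Y_i$ be the best response to $(Y_j)_{j\in R}$.
5. Return $\hat Y_i$ for $i\in T$ and $Y_i$ for $i\notin T$.

---

The weights in step 1 are those of the two-color algorithm of [1], up to the treatment of the matched pair itself. By Hoeffding's inequality, each draw in step 3 is accepted with probability at least $1-2n^2\exp(-2s/L^2)\ge1/2$. So the expected running time is polynomial. The output is fair and extends $\hat Y$.

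We first show that no retained color is expensive in the optimum.

**Lemma 2.** *Every $i\in R$ satisfies $\sum_{j\ne i}e_{ij}\le3k\bar e/\varepsilon$.*

*Proof.* A bijection that preserves $Z$-clusters shows $w_{il}\le e_i+e_l$. Thus $\sum_{i,l}w_{il}\le2k^3\bar e$, and every $i\in R$ has $\sum_l w_{il}\le2k^2\bar e/\varepsilon$.

Fix $l$, let $\pi$ attain $w_{il}$, and let $a=Z_l\circ\pi$. Then $\sum_j f(a,Z_j)\le e_l+w_{il}$. Replacing $Z_i$ by $a$ cannot improve $Z$, so
$$2\sum_{j\ne i}e_{ij}+e_{ii}\le2\sum_{j\ne i}f(a,Z_j)+f(a,a).$$
By (1), $f(a,a)\le f(a,Z_i)+\rho(a,Z_i)\le2f(a,Z_i)+e_{ii}$. Hence $\sum_{j\ne i}e_{ij}\le e_l+w_{il}$. Averaging over $l$ gives the claim. ∎

### 4.1 Analysis

Let $B=120\bar e/\varepsilon$. Call $j$ *heavy for $i$* if $j=i$ or $e_{ij}>B$. By Lemma 2, each $i\in R$ has at most $k/40\le|R|/20$ heavy colors other than itself. For a fair clustering $Y$ of $G[R]$, let $\mathrm{diam}(Y)=\max_{i,j\in R}d(Y_i,Y_j)$.

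Let $\mathcal F$ be a family of fair clusterings of $G[R]$ that is fixed before $T$ is drawn. Call $T$ *good for $\mathcal F$* if:

- (a) $|T\cap R_\ell|\le2t/L$ for every $\ell$;
- (b) for every $i\in R$, at most $t/4$ colors of $T$ are heavy for $i$;
- (c) $g_R(Y)\le g_T(Y)+\mathrm{diam}(Y)/L$ for every $Y\in\mathcal F$.

**Lemma 3.** *There is a constant $c_0$ such that, if $t\ge c_0L^2\ln(n|\mathcal F|)$, then $T$ is good for $\mathcal F$ with probability at least $1-1/n$.*

*Proof.* The count in (a) has mean at most $3t/(2L)$. The count in (b) has mean at most $t/20+1$. By Hoeffding's inequality for sampling without replacement, each of these conditions fails with probability $\exp(-\Omega(t/L^2))$.

For (c), fix $Y$. By (3), all its regrets are at most $\mathrm{diam}(Y)$ in absolute value. The quantities $\mathbb E\,g_T(Y)$ and $g_R(Y)$ differ only in the weight given to diagonal terms, and so by at most $2\,\mathrm{diam}(Y)/t$. Exchanging one color of $T$ changes $g_T(Y)$ by at most $4\,\mathrm{diam}(Y)/t$. Expose $T$ one color at a time. Azuma's inequality shows that (c) fails for $Y$ with probability at most $\exp(-t/(128L^2))$. A union bound finishes the proof. ∎

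The next lemma says that step 3 keeps all placements close together and barely harms the sampled colors.

**Lemma 4.** *Assume (a) and (b). Let $D=d_T(\hat Y)$, let $Y$ be the clustering of $G[R]$ computed in step 3, and let $\rho_i=\rho(Y_i,\hat Y_i)$ for $i\in T$. Then*
$$\mathrm{diam}(Y)=O(D+B),\qquad \frac1t\sum_{i\in T}\rho_i=O(D+B),\qquad g_T(Y)\le g_T(\hat Y)+O\Big(\frac{D+B}{L}\Big).$$

*Proof.* Choose $o$ among the placements of $\hat Y$ with $\frac1t\sum_{j\in T}d(o,\hat Y_j)\le D$. Let $\mu_\ell$ be the value of $\frac1t\sum_{j\in T}d(o,X_j)$ after round $\ell$, so that $\mu_0\le D$.

Consider round $\ell$. Let $X$ be the state at its start, and write $F(a)=\frac1t\sum_{j\in T}f(a,X_j)$. By (2) and the acceptance test, every placement $a$ of a color $i\in R_\ell$ satisfies
$$F(Y_i)\le F(a)+\tfrac2L\,\rho(Y_i,a).\tag{5}$$
Indeed, in the difference $F(Y_i)-F(a)$, only vertices on which $Y_i$ and $a$ differ contribute sampling error.

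Take $a=o^{(i)}$ and write $\rho=\rho(Y_i,a)$. By (1), the difference $f(Y_i,X_j)-f(a,X_j)$ is always at least $-\rho$. If $j$ is not heavy for $i$, then by (1) and (3) it is at least
$$\rho-2f(a,X_j)\ge\rho-2B-2d(o,X_j).$$
Averaging over $j\in T$ and using (b) and (5), we get
$$\rho/2-2B-2\mu_{\ell-1}\le2\rho/L\le\rho/4.$$
So $\rho\le8(B+\mu_{\ell-1})$. Lemma 1 gives $d(o,a)=d(o,o)\le2\mu_{\ell-1}$, and therefore
$$d(o,Y_i)\le10(B+\mu_{\ell-1}).$$

By (a), it follows that $B+\mu_\ell\le(1+20/L)(B+\mu_{\ell-1})$. There are $L$ rounds, so $B+\mu_\ell=O(D+B)$ throughout. Thus $d(o,Y_i)=O(D+B)$ for all $i\in R$. The first claim now follows from Lemma 1(i), and the second from $\rho_i\le d(o,Y_i)+d(o,\hat Y_i)$.

For the third claim, let $S=T\cap R_\ell$, and note that $X_i=\hat Y_i$ for $i\in S$. Round $\ell$ increases $\sum_{i,j\in T}f(X_i,X_j)$ by exactly
$$2t\sum_{i\in S}\big(F(Y_i)-F(X_i)\big)+\sum_{i,j\in S}\big(f(Y_i,Y_j)-f(X_i,Y_j)-f(Y_i,X_j)+f(X_i,X_j)\big).$$
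By (1), each summand of the second sum is at most $2\rho_i$. With (5) and (a), the increase is at most $(8t/L)\sum_{i\in S}\rho_i$. Sum over the rounds and divide by $t^2$. ∎

Let $\hat e=t^{-2}\sum_{i\ne j\in T}e_{ij}$. Since $T$ is uniform in $R$,
$$\mathbb E\,\hat e\le\frac{k^2\bar e}{|R|^2}\le\frac{\bar e}{(1-\varepsilon)^2}.\tag{6}$$
In particular, $\hat e\le40\bar e$ with probability at least $19/20$.

**Lemma 5.** *Let $t\ge L$. Suppose $T$ is good for a family that contains the clustering computed in step 3. Suppose also that $\gamma\ge0$ satisfies $g_T(\hat Y)\le\gamma+4d_T(\hat Y)/t$. Then the output costs at most*
$$OPT(G)+\frac{k^2}{2}\big(\gamma+O(\varepsilon)(\gamma+\bar e+\hat e)\big).$$

*Proof.* Let $D=d_T(\hat Y)$. Use $d\le g+2e_{ij}$ off the diagonal and $d\le g+2d$ on it. With (4), this gives
$$D\le g_T(\hat Y)+2\hat e+4D/t\le\gamma+2\hat e+8D/t.$$
As $t\ge L\ge16$, we get $D\le2\gamma+4\hat e$. Hence $(D+B)/L=O(\varepsilon)(\gamma+\bar e+\hat e)$.

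We now bound the total regret after step 4, according to where the two colors lie.

**Case 1: both colors are in $R$.** By (c) and Lemma 4, $g_R(Y)\le\Gamma$ for some nonnegative $\Gamma=\gamma+O((D+B)/L)$. These pairs contribute at most $k^2\Gamma$. By (3), we also have $D':=d_R(Y)\le\Gamma+8\bar e$.

**Case 2: exactly one color is in $R$.** Choose $o$ among $(Y_j)_{j\in R}$ whose average distance $d(o,Y_j)$ over $j\in R$ is at most $D'$. For $i\notin R$, the best response $Y_i$ does at least as well as $o^{(i)}$. So by (3), the average of $g(Y_i,Y_j)$ over $j\in R$ is at most $D'$. These pairs contribute at most $2\varepsilon k^2D'$.

**Case 3: neither color is in $R$.** For $i\notin R$, let $D_i$ be the average of $d(Y_i,Y_j)$ over $j\in R$. Case 2 and (3) give $D_i\le D'+4e_i/k$. By Lemma 1(i), $g(Y_i,Y_{i'})\le D_i+D_{i'}$. These pairs contribute at most
$$2\varepsilon k\sum_{i\notin R}D_i\le2\varepsilon k^2(D'+4\bar e).$$

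Finally, by (1), restoring $\hat Y$ in step 5 adds at most $2k\sum_{i\in T}\rho_i$ to the total regret. This is $O(k^2(D+B)/L)$, because $t<k/L$. The cost of the output is $OPT(G)$ plus half the total regret. ∎

*Proof of Theorem 2.* Take the given optimum as $Z$, so that $\hat Y$ is its restriction and $g_T(\hat Y)=0$. In round $\ell$, a drawn color $j$ contributes $Y_j$ to $\sigma_\ell$ if $j\in R_1\cup\dots\cup R_{\ell-1}$, and contributes $Z_j$ otherwise. By induction, the result of step 3 is determined by the sequence of $Ls$ colors in the accepted draws. It therefore lies in a family $\mathcal F$ of size at most $k^{Ls}$ that does not depend on $T$.

Lemma 3 applies with $t=\Theta(L^3s\log n)$. With probability at least $9/10$, the set $T$ is good and $\hat e\le40\bar e$. Now apply Lemma 5 with $\gamma=0$. Including the case $k\le Lt$, the number of selected colors is at most $Lt=O(\varepsilon^{-12}\log^2n)$. ∎

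## 5 Generalization

We now let $\hat Y$ depend on $T$ arbitrarily, and then show that the larger sample this requires is necessary.

### 5.1 Arbitrary Clusterings of the Sample

*Proof of Theorem 1.* Whatever $\hat Y$ is, the result of step 3 is determined by $\sigma_1,\dots,\sigma_L$. There are at most $kr^r\le n^r$ placements, over all colors and profiles. So the result lies in a fixed family $\mathcal F$ of size at most $n^{rLs}$.

Lemma 3 applies with $t=\Theta(L^3sr\log n)$, and then $Lt=O(\varepsilon^{-12}r\log^2n)$. With probability at least $9/10$, the set $T$ is good and $\hat e\le40\bar e$. Neither event depends on $\hat Y$. The restriction of $Z$ is a fair clustering of $G[T]$, so
$$g_T(\hat Y)\le\gamma:=\frac2{t^2}\big(\mathrm{cost}(\hat Y)-OPT(G[T])\big).$$
Lemma 5 gives the stated bound. ∎

### 5.2 Approximation Algorithms

Monochromatic pairs are over-represented in $G[T]$ by a factor of about $k/t$. They can inflate $OPT(G[T])$, so we relabel them before calling the approximation algorithm.

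*Proof of Theorem 3.* Choose $T$ as in Section 5.1, and independently choose a uniform color $j\in[k]$. Obtain $G'$ from $G[T]$ by making two vertices $u,u'$ of the same color positive exactly when $N[u]\cap V_j=N[u']\cap V_j$.

For all but at most $e_{ij}$ vertices $u\in V_i$, the set $N[u]\cap V_j$ is the part of the $Z$-cluster of $u$ that lies in $V_j$. This part is nonempty and identifies the cluster. So in $G'$, the clustering $Z$ disagrees with at most $2re_{ij}$ ordered pairs of $V_i$.

Let $\varphi$ be $2/t^2$ times the cost of $Z$ in $G'$. Then $\hat e\le\varphi$, and by (6),
$$\mathbb E\,\varphi\le\frac{\bar e}{(1-\varepsilon)^2}+\frac{4r\bar e}{t}=(1+O(\varepsilon))\bar e.$$
By Markov's inequality and Lemma 3, with probability at least $\varepsilon/2-1/n\ge\varepsilon/4$, the set $T$ is good and $\varphi\le(1+O(\varepsilon))\bar e$.

Let $\hat Y$ be an $\alpha$-approximation for $G'$, and extend it in $G$ by Algorithm 1. Under any labeling, the numbers of ordered disagreements of $\hat Y$ and $Z$ inside $V_i$ differ by at most $d(\hat Y_i,\hat Y_i)$. So (4) gives
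$$g_T(\hat Y)\le(\alpha-1)\varphi+4d_T(\hat Y)/t.$$
On the event above, Lemma 5 with $\gamma=(\alpha-1)\varphi$ bounds the cost of the output by $(1+O(\varepsilon))\alpha\cdot OPT(G)$. Return the best of $O(1/\varepsilon)$ independent trials. ∎

### 5.3 Lower Bound

We prove Theorem 4. The instance has one gadget for each of a number of bits. A gadget can be split into two clusters in two ways, which encode the bit, or merged into one cluster at a slightly higher price. Each color tests some parities, and merging a gadget disables the tests that involve it. A small set of colors can pass almost all its tests, so it merges few gadgets. The full set of colors has contradictory tests and must merge many.

Fix an $(m,N_0,\eta)$-parity code, and keep exactly $H_0=\lceil\eta N_0\rceil$ recovery sets for each message bit. Put
$$W=\lceil1280/\eta\rceil,\qquad \Delta=256W^2,\qquad N=\Delta N_0,\qquad H=\Delta H_0\ge\eta N.$$
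A *test* is a pair $(S,\beta)$ with $\emptyset\ne S\subseteq[N]$ and $\beta\in\{0,1\}$. A vector $x\in\{0,1\}^N$ *passes* it if $\bigoplus_{j\in S}x_j=\beta$.

**Lemma 6.** *One can give each of $k=2m$ colors $H$ tests, on pairwise disjoint sets, so that:*

1. *the tests are paired up, with each test $(S,\beta)$ paired with a test $(S,1-\beta)$ of another color;*
2. *for every set $T$ of $t\le m/(4W)$ colors, some $x$ fails at most $tH/(8W)$ tests of these colors.*

*Proof.* Marcus, Spielman and Srivastava [18] proved that, for all $m$ and all $\Delta\ge3$, some union of $\Delta$ perfect matchings between two sets of size $m$ has all nontrivial eigenvalues at most $2\sqrt{\Delta-1}$ in absolute value. Take the $2m$ vertices of this multigraph as the colors.

Split $[N]$ into $\Delta$ copies of $[N_0]$, one for each matching. Number the edges of each matching by $[m]$. For every recovery set $S$ of bit $p$, taken in the copy belonging to that matching, give one endpoint of edge $p$ the test $(S,0)$ and the other the test $(S,1)$. This proves part 1.

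By the expander mixing lemma, the number of edges inside $T$ is at most
$$\frac{\Delta t^2}{4m}+\sqrt\Delta\,t\le\frac{\Delta t}{8W}.$$
In each copy, let $x$ encode a message whose $p$-th bit satisfies an endpoint of edge $p$ that lies in $T$, whenever there is one. Tests of $T$ then fail only at edges inside $T$, and exactly $H_0$ fail for each such edge. ∎

**The instance.** For each $j\in[N]$, *gadget* $j$ has four *classes* $P_{j,0},P_{j,1},Q_{j,0},Q_{j,1}$. Each class contains $W$ vertices of every color. All pairs inside the gadget are positive, except those between $P_{j,0}$ and $P_{j,1}$ and those between $Q_{j,0}$ and $Q_{j,1}$.

The remaining vertices are *tokens*. Each token has one or two classes as its *ports*. A token with port $P_{j,a}$ is positive to $P_{j,a}\cup Q_{j,0}\cup Q_{j,1}$. A token with port $Q_{j,a}$ is positive to $Q_{j,a}\cup P_{j,0}\cup P_{j,1}$. All other pairs are negative.

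For each test $(S,\beta)$ of color $i$, with $S=\{j_1<\dots<j_\ell\}$, create $2\ell$ tokens of color $i$:

- a *start* token with port $P_{j_1,0}$;
- for each $1\le p<\ell$ and $a\in\{0,1\}$, a *link* with ports $Q_{j_p,a}$ and $P_{j_{p+1},a}$;
- an *end* token with port $Q_{j_\ell,1-\beta}$.

For each $j$ that lies in no test of color $i$, create two *idle* tokens of color $i$, one with port $P_{j,0}$ and one with port $P_{j,1}$.

Each color has $2N$ tokens, so $r=(4W+2)N=\Theta(N_0/\eta^3)$. The encoding is injective, so $k\le2N_0\le r$. Note that each class is a port of at most one token of each color.

**Loss.** Consider a fair clustering $Y$ of $G[T]$, for any nonempty $T$, and let $t=|T|$. The *mass* of a vertex set is its size divided by $t$. Give an ordered pair $(u,v)$ the sign $\pm1$ of its label. Give $(u,u)$ the sign $+1$ if $u$ is in a gadget and $-1$ if $u$ is a token. Let $\mathrm{gain}(Y)$ be $t^{-2}$ times the sum of the signs of all ordered pairs that share a cluster, and put
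$$\mathrm{loss}(Y)=N(8W^2+8W-2)-\mathrm{gain}(Y).$$
Then $\mathrm{cost}(Y)$ equals $\frac{t^2}{2}\mathrm{loss}(Y)$ plus a term that depends only on $T$.

Three partitions of the classes of a gadget are *legal*. One is the *merged* partition, with a single part. The other two are the *splits* $x_j\in\{0,1\}$, whose parts are $P_{j,a}\cup Q_{j,a\oplus x_j}$ for $a=0,1$.

Suppose all gadgets of a test are split. Its links then join their $2\ell$ parts into two paths. The *first path* begins at the part containing $P_{j_1,0}$ and ends at the part containing $Q_{j_\ell,\,\oplus_{j\in S}x_j}$. So the port of the end token lies on the second path exactly when the test passes.

**Lemma 7.** *If $t\le m/(4W)$, then $G[T]$ has a fair clustering of loss at most $H/2$. Also, $G$ has a fair clustering $Y^*$ with loss $2N$ and cost at most $\frac52k^2W^2N$.*

*Proof.* Split the gadgets according to the vector $x$ of Lemma 6, and put idle tokens with their ports. For each test, put the start token in the first part of the first path, and put each link of that path with its later port. Put the end token in the last part of the second path, and put each link of that path with its earlier port. Every cluster receives one token of each color, so the clustering is fair.

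Each of the $2N$ clusters gains $4W^2$ from pairs of gadget vertices and $-1$ from pairs of tokens. Each token sees signed gadget mass $2W$ in its cluster, except that the end token of a failed test sees $0$. So the loss is $4W/t$ times the number of failed tests, which is at most $H/2$.

For $Y^*$, apply this construction to all colors with any $x$, and then merge the two clusters of every gadget. Each cluster gains $8W^2$ from pairs of gadget vertices and $-4$ from pairs of tokens. Every token sees signed gadget mass $3W-W=2W$. So the loss is $2N$. Each token disagrees with gadget mass at most $4W$, and hence
$$2\,\mathrm{cost}(Y^*)/k^2\le N(4W^2+16W+4)\le5W^2N.\qquad∎$$

Next we show that every clustering of small loss resembles these. Fix a fair clustering $Y$ of $G[T]$. Let $\theta_{KC}$ be the fraction of class $K$ that lies in cluster $C$. The *home* of $K$ is a cluster maximizing $\theta_{KC}$.

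Write $W^2(8-\lambda_j)$ for the gain from pairs inside gadget $j$. Write $-W^2\kappa_j$ for the gain from pairs $(u,v)$ with $u$ in gadget $j$ and $v$ in another gadget, so that $\kappa_j\ge0$. Let $\Lambda_j=\lambda_j+\kappa_j$, and call gadget $j$ *sound* if $\Lambda_j<1/4$.

A gadget vertex is *regular* if its gadget is sound and it lies in the home of its class. A token is *regular* if all its ports are in sound gadgets and it lies in the home of one of them. Let $I$ be the mass of irregular vertices, and let $M$ be the number of sound gadgets whose four classes have the same home.

**Lemma 8.** *The homes of a sound gadget form a legal partition, distinct sound gadgets have no common home, and*
$$\mathrm{loss}(Y)\ge M+WI/32.$$

*Proof.* Let $\nu_j=\sum_K(1-\max_C\theta_{KC})$, summed over the classes of gadget $j$. Draw one vertex from each of these classes, independently and uniformly. Then $Y$ induces a random partition of the four classes. The signed sum over ordered pairs of distinct classes in a common part is $4$ for a legal partition and at most $2$ for any other. Pairs within a class contribute $W^2\sum_{K,C}\theta_{KC}^2\le W^2(4-\nu_j)$ to the gain. Therefore
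$$\lambda_j\ge\nu_j+2\Pr[\text{the partition is illegal}]\ge0.$$

In a sound gadget, all four vertices are at home with probability above $3/4$, while the partition is illegal with probability below $1/8$. So the homes form a legal partition. If two sound gadgets had a common home, each would have $\kappa_j>9/16$, which is impossible.

Now consider a token in a cluster $C$, and let $J$ be the set of gadgets containing its ports. We claim that the signed gadget mass it sees in $C$ is at most
$$2W\cdot\mathbf 1[\text{the token is regular}]+24W\sum_{j\in J}\Lambda_j.$$
Gadgets outside $J$ contribute at most $0$. For the rest, there are two cases.

**Case 1: some gadget in $J$ is unsound.** Each gadget in $J$ contributes at most $3W$. The total is at most $6W\le24W\sum_{j\in J}\Lambda_j$.

**Case 2: all gadgets in $J$ are sound.** If every class of gadget $j\in J$ lay entirely at home, the gadget would contribute $2W$ when $C$ is the home of the port, and $0$ otherwise. Its true contribution differs from this by at most $W\nu_j\le W\Lambda_j$. Since $C$ is a home of at most one sound gadget, the claim follows.

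Let $\Lambda=\sum_j\Lambda_j$, and let $\omega$ be the mass of irregular tokens. The tokens with a port in a given gadget have mass at most $4$. So token–gadget pairs, in both orders, gain at most $4W(2N-\omega)+192W\Lambda$.

Let $\tau_C$ be the token mass in $C$. The sound gadgets have at most $2N-M$ homes, and these contain token mass at least $2N-\omega$. Using $\tau_C^2\ge2\tau_C-1$ on these homes, pairs of tokens gain
$$-\sum_C\tau_C^2\le-(2N-2\omega+M).$$

Pairs of gadget vertices gain $W^2(8N-\Lambda)$. Adding the three contributions gives
$$\mathrm{loss}(Y)\ge(W^2-192W)\Lambda+(4W-2)\omega+M.$$
A sound gadget has irregular mass $W\nu_j\le W\Lambda_j$, and an unsound one has irregular mass $4W\le16W\Lambda_j$. So $I\le16W\Lambda+\omega$. Since $W\ge384$, the lemma follows. ∎

When all colors are present, fairness forces either merged gadgets or irregular vertices.

**Lemma 9.** *Every fair clustering of $G$ satisfies $H\le M+5I$.*

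*Proof.* At most $I$ gadgets are unsound. The tests of one color are disjoint, so at least $k(H-M-I)$ tests involve only sound, split gadgets. These tests come in pairs $(S,0),(S,1)$, belonging to two colors $i,i'$.

Fix such a pair, let $\ell=|S|$, and let $U$ be the union of the homes on the first path. Let $E_i$ consist of the vertices of color $i$ in the classes on this path, together with the tokens of color $i$ that have a port on it. Define $E_{i'}$ in the same way.

Both sets contain $2W\ell$ gadget vertices, one start token and $\ell-1$ links. Exactly one of them contains an end token, so $|E_i|\ne|E_{i'}|$. Fairness gives $|U\cap V_i|=|U\cap V_{i'}|$. Hence for one of the two colors, say $i$, the sets $U\cap V_i$ and $E_i$ differ.

Sound gadgets share no homes, so a regular vertex of color $i$ lies in $U$ exactly when it lies in $E_i$. Thus some vertex of $(U\cap V_i)\cup E_i$ is irregular. Charge the pair to that vertex.

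As $S$ ranges over these tests of one color, the sets $U$ are disjoint, and so are the sets $E_i$. So each of the $kI$ irregular vertices is charged at most twice. This gives $k(H-M-I)/2\le2kI$. ∎

*Proof of Theorem 4.* Let $1\le|T|\le m/(4W)$, and let $\hat Y$ be optimal for $G[T]$. By Lemma 7, $\mathrm{loss}(\hat Y)\le H/2$.

Call a cluster *large* if its mass exceeds $3W$. A cluster that is not the home of a sound merged gadget has regular mass at most $2W+2$. If it is large, it therefore has irregular mass at least $1$. By Lemma 8, the number of large clusters of $\hat Y$ is at most
$$M(\hat Y)+I(\hat Y)\le\mathrm{loss}(\hat Y)\le H/2.$$

Let $Y$ be a fair extension of $\hat Y$. It has the same profile, and the mass of a cluster $C$ is $h_C$ in both clusterings. So $Y$ also has at most $H/2$ large clusters. The home of a sound merged gadget has mass above $4W-W/4$, so $M(Y)\le H/2$. Lemma 9 now gives $I(Y)\ge H/10$, and Lemma 8 gives
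$$\mathrm{loss}(Y)\ge WH/320\ge4N.$$
Comparing with the clustering $Y^*$ of Lemma 7,
$$\mathrm{cost}(Y)\ge\mathrm{cost}(Y^*)+k^2N\ge\Big(1+\frac{2}{5W^2}\Big)OPT(G).$$
Since $W=\Theta(1/\eta)$, the theorem follows. ∎

### 5.4 Choosing the Code

*Proof of Theorem 5.* In both parts $OPT(G)>0$, since every gadget contains a triangle with exactly one negative edge.

For part 1 we use Reed–Muller codes. Let $D$ be a large power of two, and let $q=D^a$. The polynomial functions on $\mathbb F_q^D$ of total degree at most $q-2$ form a space of dimension
$$m=\binom{q-2+D}{D}\ge(q/D)^D.$$
So there are points $y_1,\dots,y_m$ at which their values can be prescribed freely. Fix an $\mathbb F_2$-linear map $\psi:\mathbb F_q\to\mathbb F_2$ with $\psi(1)=1$. To encode $z\in\{0,1\}^m$, take the polynomial $F$ with $F(y_p)=z_p$ for all $p$, and list $\psi(F(y))$ for all $y\in\mathbb F_q^D$.

A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. Hence every line through $y_p$, with $y_p$ removed, is a recovery set for $z_p$. There are at least $q^{D-1}$ such sets, and they are disjoint. This is an $(m,q^D,1/q)$-parity code.

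Theorem 4 gives an instance with $r=\Theta(q^{D+3})$ that defeats $\Omega(q^{D(1-1/a)-1})$ colors with loss $cD^{-2a}$. For large $D$, these quantities exceed $r^{1-2/a}$ and $(\log r)^{-2a}$, respectively.

For part 2 we use Efremenko's codes [10]. These are linear maps $\mathbb F_{512}^m\to\mathbb F_{512}^{N'}$ with
$$N'=\exp\exp O\big(\sqrt{\log m\log\log m}\big).$$
Each message symbol is recovered exactly as a linear combination of three random positions, each of which is uniformly distributed. The union of a maximal disjoint family of such triples meets every triple, so it covers at least a third of the positions. The family therefore has at least $N'/9$ members.

Restrict the messages to $\{0,1\}^m$, and write each code symbol as nine bits in a basis over $\mathbb F_2$. Applying a map $\psi$ as above turns each triple into a recovery set. We obtain an $(m,9N',1/81)$-parity code. Theorem 4 gives an instance with $r=\Theta(N')$ that defeats $\Omega(m)$ colors with constant loss. Finally, $\log m=\Omega\big((\log\log r)^2/\log\log\log r\big)$. ∎

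## 6 Conclusions

Clustering some colors and matching the rest can be made nearly lossless. Among bounds polynomial in $1/\varepsilon$ and $\log n$, the number of colors this takes has exponent exactly one in $r$. Polylogarithmically many colors of a global optimum suffice to rebuild a good clustering, but optimizing over so few colors can produce the wrong cluster sizes.

We leave two questions open. First, for fixed $\varepsilon$ there is a gap between our super-polylogarithmic lower bound and our near-linear upper bound. Any improvement in parity codes with constant $\eta$ raises the lower bound. Shorter locally decodable codes were announced recently [20], but we have not checked that they have this form. Second, our upper bounds assume color classes of equal size. It would be interesting to extend them to the ratios $1:p_i$ and the ratio intervals of [1].
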